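# A Short Proof of the Limit Theorem for Model Selection Using Bagged Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several misspecified models fit the data about equally well, the posterior probability of a given model converges to a Bernoulli variable, while its bootstrap average ("BayesBag") converges to a random Gaussian orthant probability. Huggins and Miller proved this using a Berry–Esseen theorem for convex sets and estimates near the boundary of an orthant. We give a short proof that needs neither. As a function of the log-likelihood ratios, a posterior model probability is itself a distribution function. Its expectation is therefore exactly an orthant probability, and both limits follow from one elementary lemma. The proof also works under weaker assumptions: fourth moments replace sixth moments, and the bootstrap dataset size may diverge arbitrarily slowly.

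## 1. Introduction

If several incorrect models are almost equally close to the truth, the posterior tends to give nearly all of its mass to one of them, and chance largely decides which. One remedy is to average the posterior over bootstrap datasets (Waddell et al., 2002; Douady et al., 2003), a method that Bühlmann (2014) named *BayesBag*. Write $Q(\mathfrak m\mid X_{1:N})$ for the posterior probability of model $\mathfrak m$ given $X_{1:N}=(X_1,\dots,X_N)$. With bootstrap datasets of size $M$, the *bagged posterior* is

$$
Q^*(\mathfrak m\mid X_{1:N}):=N^{-M}\sum_{i\in\{1,\dots,N\}^M}Q(\mathfrak m\mid X_{i_1},\dots,X_{i_M}). \tag{1}
$$

The main theorem of Huggins and Miller (2023), their Theorem 3.2, gives the limiting distributions of $Q$ and $Q^*$ for finitely many nearly tied models. This note makes two contributions:

1. We derive both parts of the theorem from a single lemma, which rests only on the ordinary central limit theorem and Pólya's theorem on distribution functions.
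2. At no extra cost, we reduce the sixth-moment assumption to a fourth-moment assumption and replace $M/N^{1/2}\to\infty$ by $M\to\infty$.

Section 2 explains the idea and compares it with earlier work. Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in Appendix A.

## 2. Summary of results

### 2.1. Theory

The idea is easiest to see with two models of equal prior probability. If $S$ is the log-likelihood ratio, the first model has posterior probability $F(S)$, where $F(s)=(1+e^{-s})^{-1}$. This is the distribution function of a logistic random variable $T$. Taking $T$ independent of $S$ gives

$$
\mathbb E\{F(S)\}=\mathbb P(T\le S).
$$

When $S$ is a sum of $m$ independent terms, it fluctuates on the scale $m^{1/2}$, while the law of $T$ stays fixed. Slutsky's theorem therefore removes $T$, and the central limit theorem evaluates the right-hand side.

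If the terms are drawn from the empirical distribution, the left-hand side is the bagged posterior. If they are drawn from the true distribution, it is the mean of the usual posterior. Every positive integer power of $F$ is also a distribution function, so all moments of the usual posterior have the same limit, which forces a Bernoulli law. For more than two models, the only change is that $T$ is a vector.

### 2.2. Comparison with the original proof

The proof of Huggins and Miller (2023, Appendices C.2 and C.4 of the arXiv version) has two technical components.

The first replaces the posterior probability by the indicator of an orthant. It requires an exponential error bound away from the boundary, slabs of width of order $M^{-1/4}$ around the boundary, and a bound on the bootstrap probability of those slabs after a random shift. The identity above makes this whole component unnecessary.

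The second is a central limit theorem that is uniform over convex sets. It is derived from the Berry–Esseen bound of Raič (2019), an affine standardization, Pinsker's inequality, and the Kullback–Leibler divergence between Gaussians. It is then extended to random distributions, and a further lemma relates it to weak convergence. We need only the values of a distribution function, for which uniformity follows from monotonicity. Section A.3 proves the two textbook facts we use in its place, each in a few lines.

### 2.3. Related work

The limit theorem is due to Huggins and Miller (2023), and theirs is the only previous proof of it that we know. Yang and Zhu (2018) earlier described the polarized behavior of the usual posterior for equally wrong models. Bühlmann and Yu (2002, Proposition 2.1) found the limit of a bagged threshold indicator, and Huang et al. (2021) studied bootstrap support for the maximum likelihood model. Recently, Choi et al. (2026, Section 5.2) showed that a different selection score has the same limiting behavior as BayesBag with $M=N$.

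Our ingredients are classical. The multivariate logistic distribution is due to Gumbel (1961) and Malik and Abraham (1973). Its construction below is a form of the random utility representation of logit probabilities (McFadden, 1974), also called the Gumbel-max trick. Proving a limit for deterministic sequences of distributions and then substituting empirical distributions is a standard bootstrap technique (Bickel and Freedman, 1981; Beran, 1984). Like Bühlmann and Yu and like Huggins and Miller, we center the bootstrap sum at its conditional mean. What we add is the use of the logistic representation to remove the boundary analysis and to reduce both parts of the theorem to the same lemma.

## 3. Asymptotic analysis

Let $X_1,X_2,\dots$ be i.i.d., and let $\mathfrak m_1,\dots,\mathfrak m_K$ be models with fixed prior probabilities $Q_0(\mathfrak m_k)>0$. Model $\mathfrak m_k$ consists of one density $p_N(\cdot\mid\mathfrak m_k)$, which may depend on $N$ and is used for both the original and the bootstrap data. Set $d:=K-1\ge1$ and define $Z_{Nn}\in\mathbb R^d$ by

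$$
Z_{Nn,k}:=\log p_N(X_n\mid\mathfrak m_1)-\log p_N(X_n\mid\mathfrak m_{k+1}),\qquad k=1,\dots,d.
$$

We write $\Phi_{\mu,\Sigma}$ for the distribution function of $\mathcal N(\mu,\Sigma)$, and $\Phi$ for that of $\mathcal N(0,1)$. Norms are Euclidean, and inequalities between vectors are coordinatewise. The assumptions, as $N\to\infty$, are:

- (i) $N^{1/2}\,\mathbb E(Z_{N1})\to\mu_\infty\in\mathbb R^d$;
- (ii) $\operatorname{Cov}(Z_{N1})\to\Sigma_\infty$, a positive definite matrix;
- (iii) $\limsup_N\mathbb E(\|Z_{N1}\|^4)<\infty$;
- (iv) $M=M(N)\to\infty$;
- (v) $M/N\to c\in[0,\infty)$.

**Two models.** When $K=2$, the limits depend on the models only through the effect size $\eta_\infty:=\mu_\infty/\Sigma_\infty^{1/2}$.

**Theorem 3.1.** *If $K=2$ and (i)–(v) hold, then*

1. $Q(\mathfrak m_1\mid X_{1:N})\xrightarrow{\mathcal D}\mathsf{Bern}(\Phi(\eta_\infty))$;
2. $Q^*(\mathfrak m_1\mid X_{1:N})\xrightarrow{\mathcal D}\Phi(c^{1/2}W)$, *where* $W\sim\mathcal N(\eta_\infty,1)$.

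For $\eta_\infty=0$, the first limit is $\mathsf{Bern}(1/2)$. The second is then uniform on $(0,1)$ if $c=1$, and is the constant $1/2$ if $c=0$. Since $\Phi_{0,\sigma^2}(x)=\Phi(x/\sigma)$, Theorem 3.1 is the case $K=2$ of the next result.

**Any finite number of models.** In general, the limits involve the full covariance matrix of the log-likelihood ratios.

**Theorem 3.2.** *If (i)–(v) hold, then*

1. $Q(\mathfrak m_1\mid X_{1:N})\xrightarrow{\mathcal D}\mathsf{Bern}(\Phi_{-\mu_\infty,\Sigma_\infty}(0))$;
2. $Q^*(\mathfrak m_1\mid X_{1:N})\xrightarrow{\mathcal D}\Phi_{0,\Sigma_\infty}(c^{1/2}W)$, *where* $W\sim\mathcal N(\mu_\infty,\Sigma_\infty)$.

We prove this in Section A.2.

**Recovering the original statement.** Huggins and Miller state their Theorem 3.2 in terms of $Y_{Nn}:=(\log p_N(X_n\mid\mathfrak m_k))_{k=1}^K$. In addition to (v), they assume

$$
N^{1/2}\mathbb E(Y_{N1})\to\mu'_\infty,\qquad \operatorname{Cov}(Y_{N1})\to\Sigma'_\infty,\qquad \limsup_N\mathbb E(\|Y_{N1}\|^6)<\infty,\qquad M/N^{1/2}\to\infty,
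$$

with $\Sigma'_\infty$ positive definite. We have $Z_{Nn}=AY_{Nn}$, where $(Ay)_k=y_1-y_{k+1}$, and $A$ has full row rank. Their assumptions therefore imply (i)–(v) with $\mu_\infty=A\mu'_\infty$ and $\Sigma_\infty=A\Sigma'_\infty A^\top$. These are the mean and covariance in their conclusion, so Theorem 3.2 contains their theorem in full.

## 4. Discussion

The proof uses only one property of Bayes' rule: the weight of $\mathfrak m_1$ is a fixed distribution function evaluated at the log-likelihood ratios. The prior changes that distribution function, and hence has no effect on the limit. The same proof applies to $s\mapsto\mathbb 1(s\ge0)$, the distribution function of a point mass. Thus the bootstrap probability that $\mathfrak m_1$ maximizes the likelihood also satisfies Eq. (5) below, and differs from the bagged posterior by $o_P(1)$.

Assumption (iv) cannot be dropped. For models that do not depend on $N$ and for $M=1$, the bagged posterior converges almost surely to $\mathbb E\{Q(\mathfrak m_1\mid X_1)\}$, which depends on the prior.

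Like the original theorem, our results concern independent data and models without free parameters, and they give no rate of convergence. We have not treated the parametric extension in Corollary 3.3 of Huggins and Miller, which additionally assumes an expansion of the bootstrap marginal likelihoods.

## References

Beran, R. (1984). Bootstrap methods in statistics. *Jahresbericht der Deutschen Mathematiker-Vereinigung* 86, 14–30.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* 9, 1196–1217.

Bühlmann, P. (2014). Discussion of Big Bayes Stories and BayesBag. *Statistical Science* 29, 91–94.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Annals of Statistics* 30, 927–961.

Choi, J., Spencer, N. A. and Miller, J. W. (2026). Robust model comparison using likelihood as data. arXiv:2602.23355.

Douady, C. J., Delsuc, F., Boucher, Y., Doolittle, W. F. and Douzery, E. J. P. (2003). Comparison of Bayesian and maximum likelihood bootstrap measures of phylogenetic reliability. *Molecular Biology and Evolution* 20, 248–254.

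Gumbel, E. J. (1961). Bivariate logistic distributions. *Journal of the American Statistical Association* 56, 335–349.

Huang, J., Liu, Y., Zhu, T. and Yang, Z. (2021). The asymptotic behavior of bootstrap support values in molecular phylogenetics. *Systematic Biology* 70, 774–785.

Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Analysis* 18, 79–104. arXiv:2007.14845.

Malik, H. J. and Abraham, B. (1973). Multivariate logistic distributions. *Annals of Statistics* 1, 588–590.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics* (P. Zarembka, ed.), 105–142. Academic Press.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* 25, 2824–2853.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Waddell, P. J., Kishino, H. and Ota, R. (2002). Very fast algorithms for evaluating the stability of ML and Bayesian phylogenetic trees from sequence data. *Genome Informatics* 13, 82–92.

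Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *Proceedings of the National Academy of Sciences* 115, 1854–1859.

## Appendix A: Proofs

### A.1. A lemma on distribution functions

For each $j$, let $V_j$ be a sum of $m_j$ independent copies of a random vector $\xi_j\in\mathbb R^d$. Suppose that, for a positive definite matrix $\Sigma$,

$$
m_j\to\infty,\qquad \operatorname{Cov}(\xi_j)\to\Sigma,\qquad m_j^{-1/2}\,\mathbb E(\|\xi_j\|^3)\to0. \tag{2}
$$

We use two textbook facts (see van der Vaart, 1998, Chapter 2, or Section A.3).

- **Lyapunov's central limit theorem.** Under (2), $m_j^{-1/2}(V_j-\mathbb EV_j)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$.
- **Pólya's theorem.** If $R_j\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$, then $\sup_x|\mathbb P(R_j\le x)-\Phi_{0,\Sigma}(x)|\to0$.

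**Lemma A.1.** *Under (2), every probability distribution function $G$ on $\mathbb R^d$ satisfies*

$$
\mathbb E\{G(V_j)\}-\Phi_{0,\Sigma}\big(m_j^{1/2}\,\mathbb E\xi_j\big)\to0.
$$

*Proof.* Let $T$ have distribution function $G$ and be independent of $V_j$. With $R_j:=m_j^{-1/2}\{T-(V_j-\mathbb EV_j)\}$,

$$
\mathbb E\{G(V_j)\}=\mathbb P(T\le V_j)=\mathbb P\big(R_j\le m_j^{1/2}\,\mathbb E\xi_j\big).
$$

Since $m_j^{-1/2}T\xrightarrow{P}0$ and $\mathcal N(0,\Sigma)$ is symmetric, the central limit theorem and Slutsky's theorem give $R_j\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$. Now apply Pólya's theorem. ∎

### A.2. Proof of Theorem 3.2

Put $S_N:=\sum_{n=1}^NZ_{Nn}$ and $a_k:=Q_0(\mathfrak m_{k+1})/Q_0(\mathfrak m_1)$. By Bayes' rule,

$$
Q(\mathfrak m_1\mid X_{1:N})=F(S_N),\qquad F(s):=\Big(1+\sum_{k=1}^d a_ke^{-s_k}\Big)^{-1}. \tag{3}
$$

The function $F$ is a distribution function. Indeed, let $E_0,\dots,E_d$ be independent standard exponential variables and set $T_k:=\log(a_kE_0/E_k)$. Conditioning on $E_0$ gives

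$$
\mathbb P(T\le s)=\mathbb P\big(E_k\ge a_ke^{-s_k}E_0\text{ for }k=1,\dots,d\big)=\mathbb E\exp\Big(-E_0\sum_{k=1}^d a_ke^{-s_k}\Big)=F(s).
$$

For each integer $r\ge1$, $F^r$ is then the distribution function of the coordinatewise maximum of $r$ independent copies of $T$.

*Proof of Part 1.* By (ii) and (iii), condition (2) holds with $\xi_N=Z_{N1}$, $m_N=N$ and $\Sigma=\Sigma_\infty$. Lemma A.1 with $G=F^r$, together with (i), gives

$$
\mathbb E\{Q(\mathfrak m_1\mid X_{1:N})^r\}\to\Phi_{0,\Sigma_\infty}(\mu_\infty)=\Phi_{-\mu_\infty,\Sigma_\infty}(0)=:p\qquad\text{for every }r\ge1.
$$

These are the moments of $\mathsf{Bern}(p)$. On $[0,1]$, convergence of moments implies convergence in distribution, because polynomials are dense in $C[0,1]$. ∎

*Proof of Part 2.* Let $\hat P_N$ be the empirical distribution of $Z_{N1},\dots,Z_{NN}$, with mean $\bar Z_N$ and covariance $\hat\Sigma_N=N^{-1}\sum_nZ_{Nn}Z_{Nn}^\top-\bar Z_N\bar Z_N^\top$. By (1) and (3), $Q^*(\mathfrak m_1\mid X_{1:N})$ is the expectation of $F$ at a sum of $M$ independent draws from $\hat P_N$. To apply the lemma to $\hat P_N$, we check that

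$$
\hat\Sigma_N\xrightarrow{P}\Sigma_\infty,\qquad M^{-1/2}N^{-1}\sum_{n=1}^N\|Z_{Nn}\|^3\xrightarrow{P}0. \tag{4}
$$

By (i) and (ii), the expectations of $\bar Z_N$ and $N^{-1}\sum_nZ_{Nn}Z_{Nn}^\top$ tend to $0$ and $\Sigma_\infty$. Their entries have variance $O(1/N)$ by (iii), so Chebyshev's inequality gives the first limit. The second quantity has expectation $O(M^{-1/2})$ by (iii), so (iv) and Markov's inequality give the second limit.

Every subsequence has a further subsequence along which (4) holds almost surely. Along it, for almost every fixed data sequence, the distributions $\hat P_N$ satisfy (2) with $m_N=M$, and Lemma A.1 with $G=F$ shows that the left-hand side of (5) tends to zero. By the subsequence criterion for convergence in probability,

$$
Q^*(\mathfrak m_1\mid X_{1:N})-\Phi_{0,\Sigma_\infty}\big(M^{1/2}\bar Z_N\big)\xrightarrow{P}0. \tag{5}
$$

Finally, the central limit theorem, (i) and (v) give

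$$
M^{1/2}\bar Z_N=(M/N)^{1/2}\,N^{-1/2}S_N\xrightarrow{\mathcal D}c^{1/2}W.
$$

Since $\Phi_{0,\Sigma_\infty}$ is continuous, Part 2 follows from (5). ∎

### A.3. Proofs of the two textbook facts

We include the standard arguments for completeness.

*Lyapunov's central limit theorem.* Fix $t\in\mathbb R^d$ and let $\zeta_j:=t^\top(\xi_j-\mathbb E\xi_j)$. By (2), $\mathbb E(\zeta_j^2)\to t^\top\Sigma t$ and $\mathbb E(|\zeta_j|^3)\le8\|t\|^3\,\mathbb E(\|\xi_j\|^3)=o(m_j^{1/2})$. The bound $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ then gives

$$
\big\{\mathbb E\exp(im_j^{-1/2}\zeta_j)\big\}^{m_j}=\Big\{1-\frac{t^\top\Sigma t+o(1)}{2m_j}\Big\}^{m_j}\to e^{-t^\top\Sigma t/2}.
$$

The left-hand side is the characteristic function of $m_j^{-1/2}(V_j-\mathbb EV_j)$, so Lévy's continuity theorem applies. ∎

*Pólya's theorem.* Given $\varepsilon>0$, choose $-\infty=g_0<\dots<g_J=\infty$ so that each marginal of $\mathcal N(0,\Sigma)$ gives mass at most $\varepsilon$ to each interval $(g_{i-1},g_i)$. Every $x\in\mathbb R^d$ lies between points $u\le x\le v$ of the grid $\{g_0,\dots,g_J\}^d$ with $\Phi_{0,\Sigma}(v)-\Phi_{0,\Sigma}(u)\le d\varepsilon$. By monotonicity, $\sup_x|\mathbb P(R_j\le x)-\Phi_{0,\Sigma}(x)|$ exceeds the largest error on this finite grid by at most $d\varepsilon$. That error tends to zero, because the boundary of an orthant has Gaussian measure zero. Since $\varepsilon$ is arbitrary, the claim follows. ∎
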